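# A Short Proof of Stability for Learned Delay-Compensated Backstepping of Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Diagne and Krstić studied a reaction-diffusion PDE with input delay under a backstepping controller whose gains are produced by a DeepONet. Their main theorem asserts exponential stability, in $L^2$ for the plant and in $H^1$ for the delay state, once the learned kernels are accurate enough. We give a short, self-contained proof. One integration by parts shows that the exact controller is the delay-free feedback of the future state. The learned closed loop is therefore a heat equation whose boundary value is a small functional of the recent past, and one weighted energy inequality gives the decay. The delay state is never transformed, and no estimate of the predictor kernel enters the constants. The accuracy threshold and the overshoot depend only on the delay and on a bound for the reactivity.

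## I. Introduction

This note reproves the main result of Wang, Diagne and Krstić [1, Thm. 2], under a weaker accuracy hypothesis, by treating their controller as an inexact prediction. All references to [1] concern its arXiv version.

### A. Predictor feedback for parabolic PDEs

An input delay can be compensated by feeding back a prediction of the state, as in Manitius and Olbrot [2] and Artstein [3]. For reaction-diffusion PDEs, Krstić [4] obtained a compensator by combining the backstepping transformation of Smyshlyaev and Krstić [5] with a second transformation acting on the delay state. Prieur and Trélat [6] predict finitely many modes. Sano and Morimoto [7] construct predictors for distributed actuation by combining backstepping with semigroup theory.

### B. Stability under learned gains

Neural approximations of backstepping kernels were introduced in [8], [9] and carried over to the design of [4] in [1]. The proof in [1] inserts the learned kernels into both transformations. It then needs a Lyapunov analysis of a perturbed cascade, three inverse kernels, third derivatives of the Goursat kernel, and trace estimates for derivatives of the predictor kernel.

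The work closest to ours in method is the gain-only analysis of Vazquez and Krstić [10]. They keep the exact transformation, so that the gain error appears only in a boundary condition. For Dirichlet actuation without delay, they obtain stability in $H^1$. Karafyllis and Krstić [11] give small-gain conditions for heat equations with nonlocal boundary conditions. Learning errors are also treated as boundary disturbances in [12], for ODE predictors, and in [13], for delay-free output feedback. Both obtain practical stability.

### C. Contribution of this note

We take the prediction principle from [2], [3]. From [10] we take the use of the exact transformation and of the gradient energy of the target state. Our contribution is to show that this single energy also controls the delay state.

The reason is that the delay state is a segment of the plant's own boundary trace, and the dissipation of the heat equation bounds the time derivative of that trace. This makes the second transformation, its inverse, and the kernel estimates behind them unnecessary. No lemma of [1] is used. The only PDE result quoted is the textbook solvability and regularity of a linear parabolic equation without feedback.

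***Organization.*** Section II describes the closed loop. Section III gives the two properties of the kernels that we need and specifies the accuracy. Section IV proves the theorem, and Section V concludes. Two routine lemmas are proved in the appendices.

## II. Delay-Compensated Backstepping Controller

Fix $D>0$ and $B>0$, and let $\lambda\in C^1([0,1])$ satisfy $\|\lambda\|_\infty\le B$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. The letter $C$ denotes constants that depend only on $B$ and $D$. We often use
$$
\|f\|\le\|f\|_\infty\le\|f'\|\qquad\text{for } f\in H^1(0,1),\ f(0)=0. \tag{1}
$$

The plant and its input delay are, for $0<x<1$,
$$
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=v(0,t), \tag{2}
$$
$$
Dv_t=v_x,\qquad v(1,t)=U(t). \tag{3}
$$
The backstepping kernel $k$, on $0\le y\le x\le1$, and the predictor kernel $\gamma$, on the unit square, solve
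$$
k_{xx}-k_{yy}=\lambda(y)k,\qquad k(x,0)=0,\qquad k(x,x)=-\frac12\int_0^x\lambda(y)\,dy, \tag{4}
$$
$$
\gamma_x=D(\gamma_{yy}+\lambda(y)\gamma),\qquad \gamma(x,0)=\gamma(x,1)=0,\qquad \gamma(0,\cdot)=\kappa:=k(1,\cdot). \tag{5}
$$
As in [1], the initial value in (5) is attained in $L^2$. The exact gains are $g=\gamma(1,\cdot)$ and $q=-\gamma_y(\cdot,1)$. We study the feedback
$$
U(t)=\langle\hat g,u(t)\rangle+D\int_0^1\hat q(1-y)\,v(y,t)\,dy \tag{6}
$$
with $\hat g\in H_0^1(0,1)$ and $\hat q\in L^1(0,1)$. The controller of [1, Thm. 2] is the case $\hat g=\hat\gamma(1,\cdot)$, $\hat q=-\hat\gamma_y(\cdot,1)$, where $\hat\gamma$ is the learned predictor kernel.

Put $b(t)=v(0,t)$. Equation (3) says that $v(x,t)=b(t+Dx)$ and $U(t)=b(t+D)$. The quantity to be estimated is therefore
$$
\Phi(t):=\|u(t)\|^2+\|v(t)\|^2+\|v_x(t)\|^2=\|u(t)\|^2+\int_t^{t+D}\Big(\frac{b^2}{D}+D\dot b^2\Big)ds. \tag{7}
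$$

By a solution we mean that $b\in H^1(0,T)$ for every $T$ and that $u$ solves (2) weakly. Standard theory [14, Sec. 7.1], applied to $u-xb$, gives the following. For each such $b$ and each initial state in $L^2$, there is exactly one weak solution
$$
u\in C([0,T];L^2)\cap L^2(0,T;H^1)\cap H^1(0,T;H^{-1}),
$$
and it belongs to $L^2(\tau,T;H^2)\cap H^1(\tau,T;L^2)$ for $0<\tau<T$. If a function $m$ in the latter class vanishes at $x=0,1$, its sine expansion shows that $\|m_x\|^2$ is absolutely continuous, with
$$
\frac{d}{dt}\|m_x\|^2=-2\langle m_{xx},m_t\rangle. \tag{8}
$$

**Lemma 1 [first delay interval and well-posedness].** *Every solution of (2), (3) satisfies*
$$
\max_{0\le t\le D}\|u(t)\|^2+\|u_x(D)\|^2+\int_0^D\big(\|u_x\|^2+\dot b^2\big)dt\le C\,\Phi(0). \tag{9}
$$
*The closed loop (2), (3), (6) has a unique global solution for every initial state $(u_0,v_0)\in L^2\times H^1$ that meets the boundary condition $v_0(1)=U(0)$.*

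The proof is in Appendix A.

## III. The Kernels and the Accuracy of Their Approximation

### A. Two properties of the exact kernels

Let $(Wf)(x)=f(x)-\int_0^xk(x,y)f(y)\,dy$.

**Lemma 2 [backstepping transformation].** *Problem (4) has a unique $C^2$ solution. There is $L\ge1$, depending only on $B$, such that*
$$
\|\kappa\|\le L,\qquad \|f\|\le L\|Wf\|,\qquad L^{-1}\|f'\|\le\|(Wf)'\|\le L\|f'\|. \tag{10}
$$
*The second bound holds for $f\in L^2$, and the last two hold for $f\in H^1$ with $f(0)=0$.*

This is classical [5]. A proof is included in Appendix B.

**Lemma 3 [prediction identity].** *We have $g\in H_0^1$ and $q\in L^1$. Every solution of (2), (3), whatever the input, satisfies*
$$
\langle\kappa,u(t+D)\rangle=\langle g,u(t)\rangle+D\int_0^1q(1-y)\,b(t+Dy)\,dy,\qquad t\ge0. \tag{11}
$$

*Proof.* The operator $A=\partial_y^2+\lambda$ on $H^2\cap H_0^1$ is self-adjoint and bounded above, and $\gamma(x)=e^{DxA}\kappa$. By the spectral theorem,
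$$
\gamma\in C([0,1];L^2)\cap C^1((0,1];H^2\cap H^1_0),\qquad \|\gamma_{yy}(x)\|=O(1/x).
$$
Now $\|\gamma_y\|^2\le\|\gamma\|\|\gamma_{yy}\|$, and $\gamma_y(x,\cdot)$ has a zero by Rolle's theorem. Hence $q(x)^2\le2\|\gamma_y\|\|\gamma_{yy}\|=O(x^{-3/2})$, so $q\in L^1$.

The function $P(s)=\langle\gamma(1-s),u(t+Ds)\rangle$ is continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$. The terms containing $\lambda$ cancel in its derivative, which leaves
$$
P'(s)=D\big[\gamma u_y-\gamma_yu\big]_{y=0}^{y=1}=D\,q(1-s)\,b(t+Ds).
$$
Integration over $(0,1)$ gives (11). ∎

### B. Accuracy of the learned gains

Write $\tilde g=\hat g-g$ and $\tilde q=\hat q-q$. We measure the error by
$$
\rho=\|\tilde g'\|+D\|\tilde q\|_{L^1}. \tag{12}
$$

Neural operators of accuracy $\epsilon$, in the sense of [1, (38)], have the following properties among others. The error $\tilde\gamma=\hat\gamma-\gamma$ vanishes at $y=0,1$. For $x>0$ it is $C^1$, and $C^2$ in $y$. Each of
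$$
|\tilde\gamma|,\qquad|\tilde\gamma_x|,\qquad|\tilde\gamma_x-D\tilde\gamma_{yy}-D\lambda\tilde\gamma|,\qquad|\tilde\gamma_y(\cdot,1)|
$$
is at most $\epsilon$.

The first three bounds, taken at $x=1$, give $|\tilde g''|\le(B+2/D)\epsilon$. Since $\tilde g'$ has a zero, it obeys the same bound. The fourth gives $|\tilde q|\le\epsilon$. Thus accuracy $\epsilon$ implies $\hat g\in H_0^1$, $\hat q\in L^1$, and
$$
\rho\le(B+D+2/D)\,\epsilon. \tag{13}
$$
As in [1, Thm. 2], accuracy is a hypothesis on the networks. Nothing else about them is used.

## IV. Stabilization under the Learned Gains

Take a solution of (2), (3) and set $w=Wu$. Since $k$ is $C^2$, the function $w$ has the regularity of $u$ for $t>0$, and $w_t=Wu_t$. Two integrations by parts, with $k(x,0)=u(0,t)=0$, give
$$
w_t-w_{xx}=\Big(\lambda(x)+2\frac{d}{dx}k(x,x)\Big)u+\int_0^x\big(k_{xx}-k_{yy}-\lambda(y)k\big)u(y,t)\,dy.
$$
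The right side vanishes by (4), so
$$
w_t=w_{xx},\qquad w(0,t)=0,\qquad w(1,t)=d(t):=b(t)-\langle\kappa,u(t)\rangle. \tag{14}
$$
We work with three functions of time:
$$
V=\|w_x\|^2,\qquad \phi=\|u_x\|^2+\dot b^2,\qquad \delta=d^2+\dot d^2.
$$
The first proposition controls $\phi$ by $\delta$, for any input. The second shows that the feedback makes $\delta$ small compared with $\phi$.

**Proposition 1 [energy inequality].** *The function $V$ is locally absolutely continuous on $(0,\infty)$. With $\alpha=1/(6L^4)$,*
$$
\dot V+V+\alpha\phi\le4\delta\qquad\text{for a.e. }t>0. \tag{15}
$$

*Proof.* Let $m=w-xd$ and $a=\|w_t\|$. Then $m$ vanishes at both ends and $m_{xx}=w_t$. By (1), $\|m_x\|^2=-\langle m,w_t\rangle\le a\|m_x\|$. Since $m_x$ has mean zero,
$$
V=\|m_x\|^2+d^2\le a^2+d^2.
$$
By (8) and Young's inequality,
$$
\dot V=-2\langle w_t,\,w_t-x\dot d\rangle+2d\dot d\le-\tfrac32a^2+d^2+3\dot d^2.
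$$
Adding the two estimates gives $\dot V+V+\frac12(a^2+\delta)\le4\delta$.

Finally, $\dot b=\dot d+\langle\kappa,u_t\rangle$, so (10) gives $|\dot b|\le|\dot d|+L^2a$ and $\|u_x\|^2\le L^2V$. Hence $\phi\le3L^4(a^2+\delta)$, and (15) follows. ∎

**Proposition 2 [small boundary residual].** *Under the feedback (6), for every $T\ge D$,*
$$
\int_D^Te^t\delta\,dt\le2(1+B)^2e^D\rho^2\int_0^Te^t\phi\,dt. \tag{16}
$$

*Proof.* Subtract (11) from (6). Since $U(t)=b(t+D)$,
$$
d(t+D)=\langle\tilde g,u(t)\rangle+D\int_0^1\tilde q(1-y)\,b(t+Dy)\,dy,\qquad t\ge0. \tag{17}
$$
Differentiate, using $\tilde g\in H_0^1$ as a test function in (2). For a.e. $t>0$,
$$
\dot d(t+D)=-\langle\tilde g',u_x(t)\rangle+\langle\lambda\tilde g,u(t)\rangle+D\int_0^1\tilde q(1-y)\,\dot b(t+Dy)\,dy.
$$
By (1), $\|\tilde g\|\le\|\tilde g'\|$, and each of $\|u\|$, $\|u_x\|$, $|b|$, $|\dot b|$ is at most $\sqrt\phi$. So both $|d(t+D)|$ and $|\dot d(t+D)|$ are at most
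$$
(1+B)\|\tilde g'\|\sqrt{\phi(t)}+D\int_0^1|\tilde q(1-y)|\sqrt{\phi(t+Dy)}\,dy.
$$
For every $y\in[0,1]$,
$$
\int_0^{T-D}e^{t+D}\phi(t+Dy)\,dt\le e^D\int_0^Te^t\phi\,dt.
$$
Minkowski's inequality in $L^2\big((0,T-D),\,e^{t+D}dt\big)$ now gives (16). ∎

**Theorem 1 [main result: stabilization with learned gains].** *Let $B,D>0$, and set*
$$
\rho^*=\frac{e^{-D/2}}{10L^2(1+B)},\qquad \epsilon^*=\frac{\rho^*}{B+D+2/D}.
$$
*There is $M=M(B,D)$ with the following property. For every $\lambda\in C^1([0,1])$ with $\|\lambda\|_\infty\le B$, and all gains $\hat g\in H_0^1$, $\hat q\in L^1$ with $\rho\le\rho^*$, every solution of (2), (3), (6) satisfies*
$$
\Phi(t)\le Me^{-t}\,\Phi(0),\qquad t\ge0. \tag{18}
$$
*In particular, (18) holds for the DeepONet controller of [1] at every accuracy $\epsilon\in(0,\epsilon^*)$.*

*Proof.* Let $T\ge D$ and $N(T)=\int_0^Te^t\phi\,dt$, which is finite. Multiply (15) by $e^t$, integrate over $(D,T)$, and apply (16). Since $8(1+B)^2e^D\rho^2\le\alpha/2$,
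$$
e^TV(T)+\alpha\big(N(T)-N(D)\big)\le e^DV(D)+\frac\alpha2N(T).
$$
By (9) and (10), this yields
$$
e^TV(T)+\frac\alpha2N(T)\le e^DV(D)+\alpha N(D)\le C\,\Phi(0). \tag{19}
$$

For $t\ge D$ we obtain $\|u(t)\|^2\le L^2V(t)\le Ce^{-t}\Phi(0)$. For $t\le D$, the bound $\|u(t)\|^2\le Ce^{-t}\Phi(0)$ follows from (9). Since $b^2+\dot b^2\le\phi$, (7) and (19) give, for all $t\ge0$,
$$
\|v(t)\|^2+\|v_x(t)\|^2\le(D+1/D)\,e^{-t}N(t+D)\le Ce^{-t}\Phi(0).
$$
This proves (18). The last assertion follows from (13). ∎

**Remark 1 [comparison with the original statement].** Theorem 1 has the same plant, controller and norm as [1, Thm. 2], and it needs no bounds on $\lambda'$ or $\lambda''$. The threshold depends on $D$, as it does in [1, App. B]. The decay rate is $c_1=1$, whereas the rate computed there is below $3/8$.

In [1] the overshoot is written $c_2S_2/S_1$. Here $c_2$ is the constant whose existence is asserted in [1, Prop. 1], and $S_1,S_2$ are built from the approximate kernels. When $S_1$ and $S_2$ are finite, (18) takes that form with $c_2=MS_1/S_2$.

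**Remark 2 [singularity of the delay gain].** We state (18) with $M$ because $S_1$ can be infinite. The data in (5) disagree at the corner $(0,1)$ unless $\int_0^1\lambda=0$. For constant $\lambda\neq0$, the sine expansion of $\gamma$ gives
$$
q(x)=e^{D\lambda x}\sum_{n\ge1}a_ne^{-Dn^2\pi^2x},\qquad a_n=-\lambda-2(-1)^n\int_0^1\kappa'(y)\cos(n\pi y)\,dy.
$$
Since $a_n\to-\lambda$, we have $q(x)\sim-\lambda/(2\sqrt{\pi Dx})$ as $x\downarrow0$.

In this case the uniform bound on $q$ in [1, Lem. 2] fails. Moreover $S_1$, which contains $\int_0^1\int_0^x\hat q(x-y)^2\,dy\,dx$, is infinite for every $\hat q$ uniformly close to $q$. Our proof needs only $q\in L^1$. It also covers bounded gains $\hat q$, which can approximate $q$ in $L^1$ but not uniformly.

## V. Concluding Remarks

The stability theorem of [1] follows from the prediction identity (11) and the energy inequality (15). After the subtraction (17), the predictor kernel appears only through the errors in the two gains, so its size and higher derivatives never have to be estimated. The proof also identifies a sufficient training objective: approximate $\gamma(1,\cdot)$ in $H_0^1$ and $\gamma_y(\cdot,1)$ in $L^1$.

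## Appendix A: Proof of Lemma 1

*Estimate (9).* The function $m=u-xb$ vanishes at both ends and solves $m_t=m_{xx}+f$, with $f=\lambda m+x(\lambda b-\dot b)$. Let $E=\|m\|^2+t\|m_x\|^2$. By (8), on $(0,D)$,
$$
\begin{aligned}
\dot E+\|m_x\|^2&=2\langle m,f\rangle-2t\langle m_{xx},m_{xx}+f\rangle\\
&\le\|m\|^2+(1+D)\|f\|^2\le C(E+b^2+\dot b^2).
\end{aligned}
$$
Since $\|m_x\|^2$ is integrable, $E(\tau_j)\to\|m(0)\|^2$ along some sequence $\tau_j\downarrow0$. Also, by (7) and the embedding $H^1\subset L^\infty$,
$$
\max_{[0,D]}b^2+\int_0^D(b^2+\dot b^2)\,dt\le C\Phi(0).
$$
Gronwall's inequality, started at $\tau_j$, now bounds $\sup_{(0,D]}E+\int_0^D\|m_x\|^2dt$ by $C\Phi(0)$. Returning to $u=m+xb$ gives (9).

*Existence and uniqueness.* On $[0,D]$ we have $b(t)=v_0(t/D)$. With $h=\langle\hat g,u\rangle$, the law (6) reads
$$
b(t)=h(t-D)+\int_0^D\hat q(s/D)\,b(t-s)\,ds,\qquad t\ge D.
$$
It holds at $t=D$ by assumption, so it is equivalent to its differentiated form.

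Suppose $b\in H^1(0,nD)$ is known. This determines $u$ on $[0,nD]$, and $h\in H^1(0,nD)$ because $\hat g\in H_0^1$. On $(nD,(n+1)D)$ the differentiated law is
$$
\dot b(t)=F(t)+\int_{nD}^t\hat q\big((t-s)/D\big)\,\dot b(s)\,ds,
$$
with a known $F\in L^2$. Choose $\sigma$ so large that $\int_0^De^{-\sigma s}|\hat q(s/D)|\,ds<1$. By Young's convolution inequality, the integral operator is a contraction on $L^2$ with weight $e^{-2\sigma t}$. So $b$ has a unique extension in $H^1(0,(n+1)D)$ that satisfies the law. Induction on $n$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

We use successive approximations, as in [5]. Put $k(x,y)=G(\xi,\eta)$ with $\xi=x+y$ and $\eta=x-y$. On $0\le\eta\le\xi\le2-\eta$, problem (4) becomes
$$
G(\xi,\eta)=\frac14\int_\eta^\xi\Big[-\lambda\Big(\frac\tau2\Big)+\int_0^\eta\lambda\Big(\frac{\tau-s}2\Big)G(\tau,s)\,ds\Big]d\tau.
$$
Since $\xi-\eta\le2$, induction bounds the $n$th term of the iteration series by $\frac B2(B\eta/2)^n/n!$. The series converges to a continuous solution with $|G|\le\frac B2e^{B/2}$, and the same iteration gives uniqueness.

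Differentiating the equation once bounds $G_\xi$ and $G_\eta$ by $B(1+\|G\|_\infty)$. Since $\lambda\in C^1$, it can be differentiated again, so $k\in C^2$. In particular $|k|,|k_x|\le\bar k$ for some $\bar k$ depending only on $B$.

For $n\geq1$, the kernel of $(I-W)^n$ is bounded by $\bar k^n(x-y)^{n-1}/(n-1)!$, so its norm on $L^2$ is at most $\bar k^n/n!$. The Neumann series gives $\|f\|\le e^{\bar k}\|Wf\|$.

For $f\in H^1$ with $f(0)=0$, differentiating $Wf$ gives $\|(Wf)'-f'\|\le2\bar k\|f\|$. By (1), $\|f\|$ is at most $\|f'\|$ and also at most $e^{\bar k}\|(Wf)'\|$. Hence (10) holds with $L=(1+2\bar k)e^{\bar k}$. ∎
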